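# A QUADRATICALLY CONVERGENT FEASIBLE METHOD FOR OPTIMIZATION PROBLEMS WITH A STABILITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability is the standard example of a design specification that every iterate must meet. Optimal designs, however, often have defective eigenvalues on the imaginary axis. There the constraint is not Lipschitz and the feasible set can have a cusp. We give a method for minimizing a smooth function subject to stability of a real nonsymmetric matrix that depends smoothly on the variables. It uses second derivatives, keeps all iterates strictly stable, decreases the objective at each iteration, and needs no information on multiplicities. In exact arithmetic and under a transversality condition, its accumulation points satisfy necessary optimality conditions. If one of them is nondegenerate, the objective values converge quadratically, whatever the sizes of the Jordan blocks. For $C^\infty$ data, after almost any constant perturbation of the matrix and linear perturbation of the objective, every bounded run reaches or converges quadratically to a strict local minimizer. The same holds for spectral abscissa minimization over almost every affine family. We also exhibit a class of nondegenerate problems on which no deterministic method can guarantee even linear convergence if it evaluates the matrix only at stable points.

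**Key words.** feasible methods, stability constraint, spectral abscissa, defective eigenvalues, quadratic convergence

**AMS subject classifications.** 90C30, 65K10, 15A18, 93D15

## 1. Introduction

Panier and Tits [19] asked three things of an optimization method for engineering design: hard specifications should hold at every iterate, each iterate should improve on the last, and convergence should be superlinear. They obtained all three for smooth inequality constraints with independent active gradients. The first hard specification they name is stability, and stability is in general not a constraint of that kind.

Let $\alpha(B)$ be the largest real part of an eigenvalue of $B\in\mathbb M=\mathbb R^{N\times N}$. Call $B$ *stable* if $\alpha(B)\le0$ and *Hurwitz* if $\alpha(B)<0$. Given smooth maps $f:\mathbb R^n\to\mathbb R$ and $A:\mathbb R^n\to\mathbb M$, we consider

$$(\mathrm P)\qquad \min f(x)\quad\text{s.t.}\quad \alpha(A(x))\le0 .$$

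We want a rapidly convergent sequence such that, for all $k$,

$$\alpha(A(x_k))<0\quad\text{and}\quad f(x_{k+1})<f(x_k).\tag{1.1}$$

Minimization of the spectral abscissa $\alpha(A(x))$ is a special case: minimize $\gamma$ subject to stability of $A(x)-\gamma I$.

An example shows the difficulty. Let $A(x)$ be the companion matrix of $s^N+x^{(1)}s^{N-1}+\dots+x^{(N)}$, and let $f(x)=x^{(1)}+x^{(2)}$. A feasible $x$ has nonnegative components. If also $f(x)\le1$, the eigenvalues satisfy

$$\sum_j|\lambda_j|^2=2\sum_j(\operatorname{Re}\lambda_j)^2-\sum_j\lambda_j^2\le (x^{(1)})^2+2x^{(2)}\le 2f(x).\tag{1.2}$$

So the solution is $x=0$, where $A$ has a single Jordan block, and $x^{(j)}=O(f(x)^{j/2})$ on the feasible set. For $N\ge3$ the solution is the tip of a cusp, and no line segment leads from it into the interior. Burke, Lewis and Overton [2], [3] showed that such Jordan blocks at minimizers can persist under all small perturbations of the data.

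For symmetric matrices, second order methods at multiple eigenvalues are well developed [17], [18]. The nonsymmetric case is much less complete. Gradient sampling [4], [5] has a convergence theory for Lipschitz functions, extended in [6] to directionally Lipschitz ones. The abscissa has neither property at a Jordan block of size three. The methods of [8], [11] perform well in experiments but have no convergence proof at such points, and [11] points to the missing Lipschitz property as the obstacle to proving quadratic convergence. Smoothing [21] changes the problem. Newton's method can locate a Jordan block of prescribed size [13], but this neither determines the size nor gives (1.1). For the nearest stable matrix problem, effective methods rest on parametrizations of stable matrices [9], [16]. We know of no earlier method for (P) with a proof of global and superlinear convergence at defective eigenvalues of unknown multiplicity, even without (1.1).

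We construct one. It needs $C^3$ data and a Hurwitz starting point, and it is analyzed in exact arithmetic.

* It satisfies (1.1) and evaluates $f$ only where $A$ is Hurwitz. Under a transversality condition, all its accumulation points are stationary in the sense of §3 (Theorem 3.6).
* If one accumulation point is also nondegenerate, the whole sequence converges to it and the objective values converge Q-quadratically. The number of evaluations per iteration is bounded (Theorem 4.2). Nondegeneracy puts no bound on multiplicities, and it holds in the example above.
* For $C^\infty$ data these conditions hold for almost all perturbations of the problem. Every run then stops at or converges to a strict local minimizer, or tends to infinity (Theorem 5.2 and Corollary 5.3).

The method has two ingredients. First, the factors of a partial real Schur form become variables. Squares are inserted in the diagonal blocks so that these blocks are always stable. This gives a smooth equality constrained problem. The parametrization is very singular at a Jordan block. Nevertheless, at a nondegenerate solution the new problem has an *isolated* minimizer with a positive definite reduced Hessian (Lemma 3.4).

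Second, the step is bent into the interior, as in [19]. A fixed single correction cannot be relied on, because an error $\eta$ in a matrix can move its eigenvalues by $\eta^{1/N}$. For a step of length at most $\Delta$, we aim at a stability margin $\Delta^5$ and reduce the error to $O(\Delta^{6N})$. This takes only $\lceil\log_2 3N\rceil$ Newton corrections.

Several ideas are borrowed. Schur factors with $2\times2$ blocks are used as variables by Noferini and Poloni [16]. Squared slack variables are classical, and second order conditions for general parametrizations are studied in [12]. The correction step goes back to [14], and $\varepsilon$-active sets to the methods of feasible directions [20]. The multipliers and their sign conditions are those of Burke and Overton [7]. Our transversality and nondegeneracy conditions are real counterparts of conditions used in [2], which build on [1].

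Section 2 states the algorithm. Sections 3 and 4 treat global convergence and the rate, and §5 shows that the hypotheses are generic. Section 6 discusses implementation and proves that evaluations of $A$ at unstable points cannot be avoided in general.

## 2. The algorithm

Norms are Euclidean, $[X,B]=XB-BX$, and $E_{ij}$ are the matrix units. Eigenvalues are counted with multiplicity. An eigenvalue of a stable matrix is *active* if it lies on the imaginary axis. Our standing assumption is the following.

**H1.** The maps $f$ and $A$ are of class $C^3$.

Fix $0\le r\le N$ and put $\ell=\lfloor r/2\rfloor$. Divide $\{1,\dots,r\}$ into the *leading cells* $\{1,2\},\dots,\{2\ell-1,2\ell\}$, followed by $\{r\}$ if $r$ is odd. The indices above $r$ form the *trailing cell*. Blocks of matrices refer to this partition.

Let $Z$ be the space of all $z=(K,U,a,c)$ with $a\in\mathbb R^r$, $c\in\mathbb R^\ell$ and $K,U\in\mathbb M$, where

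$$K_{ij}=0\ \text{ unless } i>j \text{ and } j\le r,\qquad U_{ij}=0\ \text{ unless } i<j \text{ or } \min(i,j)>r .$$

Write $b_i=U_{2i-1,2i}$ and $\omega_i=b_ic_i$, and define

$$T(z)=U-\sum_{j\le r}a_j^2E_{jj}-\sum_{i\le\ell}b_ic_i^2E_{2i,2i-1},\qquad \Phi(z)=(I+K)\,T(z)\,(I+K)^{-1}.$$

The matrix $T(z)$ is block upper triangular. Its leading $2\times2$ blocks are

$$T_i=\begin{pmatrix}-a_{2i-1}^2&b_i\\-b_ic_i^2&-a_{2i}^2\end{pmatrix},\qquad \det(sI-T_i)=(s+a_{2i-1}^2)(s+a_{2i}^2)+\omega_i^2 .\tag{2.1}$$

Hence $\Phi(z)$ is stable whenever the trailing block of $U$ is stable.

A *frame of order $r$* for a stable matrix $B$ is a pair $(Q,z)$ with $Q$ orthogonal,

$$Q^TBQ=T(z),\qquad K=0,\qquad |c_i|\le1,\qquad \omega_1\ge\dots\ge\omega_\ell\ge0,$$

such that the leading cells carry $r$ eigenvalues of largest real part. The frame is *active* if $r$ is the number of active eigenvalues. In that case $a=0$ and the trailing block is Hurwitz.

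**LEMMA 2.1.** *If $B$ is stable and exactly $r$ of its eigenvalues have real part at least $-\Delta$, then $B$ has a frame of order $r$. If stable matrices $B_k$ converge to a matrix $B$ with exactly $r$ active eigenvalues, then any sequence of frames of order $r$ for the $B_k$ is bounded, and its accumulation points are active frames for $B$.*

*Proof.* Take a real Schur form in which the $r$ selected eigenvalues come first. Among them, put the nonreal pairs first, by decreasing imaginary part. A plane rotation makes the diagonal entries of each such $2\times2$ block equal. Its off-diagonal entries then have product $-(\operatorname{Im}\lambda)^2$. After exchanging the two basis vectors if necessary, the upper one is at least as large in modulus. The block now has the form (2.1) with $|c_i|\le1$ and $\omega_i=|\operatorname{Im}\lambda|$. For cells with real eigenvalues take $c_i=0$.

For the second statement, $Q$, $c$ and $T(z)$ are bounded, hence so are $U$ and $a$. The defining conditions pass to the limit. □

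For orthogonal $Q$ and $w=(x,z)$, put $G_Q(w)=Q^TA(x)Q-\Phi(z)$. The algorithm takes steps for the smooth problems

$$(\mathrm P_Q)\qquad\min f(x)\quad\text{s.t.}\quad G_Q(w)=0 .$$

**ALGORITHM S.**

*Parameter.* $J=\lceil\log_2 3N\rceil$.

*Data.* $x_0$ with $A(x_0)$ Hurwitz. Set $k=0$.

*Step 0. Start of an iteration.* If $\nabla f(x_k)=0$ and $\nabla^2f(x_k)$ is positive semidefinite, stop. Otherwise set $\Delta=1$.

*Step 1. Computation of a trial point.*

(i) Let $r$ be the number of eigenvalues of $A(x_k)$ with real part at least $-\Delta$. Compute a frame $(Q,z)$ of order $r$ for $A(x_k)$, reusing the previous one if this $r$ has already occurred in iteration $k$. Set $w=(x_k,z)$ and $W=DG_Q(w)$. If $W$ is not onto, go to Step 3.

(ii) Let $Y\in\mathbb M$ minimize the norm of the gradient of $f+\operatorname{tr}(YG_Q)$ at $w$, and let $H$ be the Hessian of this function at $w$. Find a global solution $d=(d_x,d_z)$ of

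$$(\mathrm{QP})\qquad\min\ q(d)=\langle\nabla f(x_k),d_x\rangle+\tfrac12d^THd\quad\text{s.t.}\quad Wd=0,\ \ |d|\le\Delta .$$

If $q(d)>-2\Delta^{5/2}$, go to Step 3.

(iii) Starting from $w+d$, take $J$ Newton steps for the square system

$$G_Q(w')+\Delta^5I=0,\qquad w'\in w+d+(\ker W)^\perp .$$

Call the result $(x^+,z^+)$. If a step is undefined or $|x^+-x_k|>2\Delta$, go to Step 3.

*Step 2. Acceptance test.* If $A(x^+)$ is not Hurwitz, go to Step 3. If $f(x^+)>f(x_k)-\Delta^{5/2}$, go to Step 3. Otherwise set $x_{k+1}=x^+$ and $\Delta_k=\Delta$, increase $k$ by one, and go to Step 0.

*Step 3. Reduction.* Halve $\Delta$ and go to Step 1. □

*Remark.* The single number $\Delta$ sets the step length, the active set, the required decrease and the stability margin. The algorithm never has to decide whether two eigenvalues coincide.

## 3. Global convergence

Let $B$ be stable. For an active eigenvalue $\lambda$, let $m_\lambda$ be its multiplicity and $P_\lambda$ its spectral projector. Let $\Lambda_+$ be the set of distinct active eigenvalues with positive imaginary part. Put $\nu=|\Lambda_+|$ and $\Pi_\lambda=P_\lambda+P_{\bar\lambda}$ for $\lambda\in\Lambda_+$. Let $P_s$ be the spectral projector of the inactive eigenvalues. Define

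$$\mathcal T(B)=\Big\{[X,B]+VP_s+\sum_{\lambda\in\Lambda_+}t_\lambda B\Pi_\lambda:\ X,V\in\mathbb M,\ t_\lambda\in\mathbb R\Big\}.$$

If $Y$ commutes with $B$, then $\operatorname{tr}(YBP_\lambda)=\lambda\operatorname{tr}(YP_\lambda)$. So the annihilator of $\mathcal T(B)$ under the pairing $\operatorname{tr}(YV)$ is

$$\mathcal N(B)=\{Y\in\mathbb M:\ YB=BY,\ \ P_sY=0,\ \ \operatorname{tr}(YP_\lambda)\in\mathbb R\ \text{ for }\lambda\in\Lambda_+\}.$$

In §§3 and 4 we assume the following transversality condition.

**H2.** At every feasible $x$, $\ \operatorname{range}DA(x)+\mathcal T(A(x))=\mathbb M$.

When the active eigenvalues are simple, H2 says that the gradients of their real parts, one for each conjugate pair, are independent.

A *multiplier* at a feasible $x$ is a matrix $Y\in\mathcal N(A(x))$ for which $f+\operatorname{tr}(YA)$ has zero gradient at $x$. By H2 there is at most one.

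Call $x$ *nonderogatory* if each active eigenvalue of $B=A(x)$ has a single Jordan block. Then $\mathcal N(B)$ consists of the matrices $Y=\sum_\lambda y_\lambda(B)P_\lambda$, summed over the distinct active eigenvalues. Here $y_\lambda$ is a polynomial of degree less than $m_\lambda$, $y_{\bar\lambda}$ is its conjugate, and $y_\lambda(\lambda)$ is real. Thus $\dim\mathcal N(B)=r-\nu$ if there are $r$ active eigenvalues. Put

$$\theta_\lambda=y_\lambda(\lambda),\qquad\rho_\lambda=\operatorname{Re}y_\lambda'(\lambda).$$

Near each active $\lambda$, let $h$ be the primitive of $y_\lambda$ that vanishes at $\lambda$. Near the other eigenvalues let $h=0$. The function $\psi(B')=\operatorname{tr}h(B')$ is real analytic near $B$ and invariant under similarity, and $D\psi(B)V=\operatorname{tr}(YV)$.

If $Y$ is a multiplier, then $\mathcal L=f+\psi\circ A$ has zero gradient at $x$. Let $\sigma_\lambda(V)=m_\lambda^{-1}\operatorname{Im}\operatorname{tr}(P_\lambda V)$. This is the derivative, in the direction $V$, of the mean imaginary part of the eigenvalues near $\lambda$. On the subspace $\mathcal D=\{p\in\mathbb R^n: DA(x)p\in\mathcal T(B)\}$ define

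$$\mathcal C(p)=p^T\nabla^2\mathcal L(x)p+2\sum_{\lambda\in\Lambda_+}m_\lambda\rho_\lambda\,\sigma_\lambda(DA(x)p)^2 .$$

As §5 will show, $\mathcal C$ is the Hessian of $f$ on the manifold along which the active eigenvalues stay active and keep their multiplicities.

**DEFINITION.** A feasible point $x$ is *stationary* if it has a multiplier $Y$ and the following hold.

(S1) For each active $\lambda$, the restriction of $Y$ to the range of $P_\lambda$ has a single eigenvalue $\theta_\lambda$, and $\theta_\lambda\ge0$.

(S2) If $x$ is nonderogatory, then all $\rho_\lambda\ge0$ and $\mathcal C$ is positive semidefinite on $\mathcal D$.

A stationary point is *nondegenerate* if it is nonderogatory, all $\theta_\lambda>0$, $\rho_\lambda>0$ whenever $m_\lambda\ge2$, and $\mathcal C$ is positive definite on $\mathcal D$.

For simple eigenvalues, nondegeneracy is the usual second order sufficient condition with strict complementarity.

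In Lemmas 3.1, 3.2, 3.4 and Proposition 3.5, $\bar x$ is feasible, $(\bar Q,\bar z)$ is an active frame for $A(\bar x)$, and $\bar w=(\bar x,\bar z)$. Replacing $A$ by $\bar Q^TA\bar Q$, we take $\bar Q=I$. We write $B=A(\bar x)=T(\bar z)$, $\bar W=DG_I(\bar w)$ and $Z^0=\{z\in Z:a=0\}$. The projectors $P_s$ and $\Pi_\lambda$ are continued analytically to matrices near $B$ by the Riesz integral.

**LEMMA 3.1.** *For each vector field*

$$\xi(B')=[X,B']+VP_s(B')+\sum_{\lambda\in\Lambda_+} t_\lambda B'\Pi_\lambda(B')$$

*there is a smooth vector field $v$ on a fixed neighborhood of $\bar z$ in $Z^0$, linear in $(X,V,t)$, such that*

$$D\Phi(z)v(z)=\xi(\Phi(z)).\tag{3.1}$$

*In particular $\mathcal T(B)\subset D\Phi(\bar z)Z^0$, and $\bar W$ is onto.*

*Proof.* Write $L=I+K$ and $T=T(z)$. Then

$$D\Phi(z)\dot z=L\big([K',T]+DT(z)\dot z\big)L^{-1},$$

where $K'=L^{-1}\dot K$ can be any matrix with the zero pattern of $K$. Also

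$$L^{-1}\xi(\Phi(z))L=[X',T]+V'P_s(T)+\sum t_\lambda T\Pi_\lambda(T),$$

with $X'=L^{-1}XL$ and $V'=L^{-1}VL$. The first $r$ columns of $P_s(T)$ vanish.

Let $K_1$ be the strictly block lower triangular part of $X'$, and subtract $[K_1,T]$. What remains is block upper triangular. Its leading $1\times1$ block, if there is one, is zero. Its leading $2\times2$ blocks are $[X'_i,T_i]+tT_i$, where $X_i'$ is a diagonal block of $X'$ and $t$ is zero or one of the $t_\lambda$. On $Z^0$ we have $T_i=b_i(E_{12}-c_i^2E_{21})$, so

$$[E_{12},T_i]=c_i^2[E_{21},T_i],\qquad [E_{11},T_i]=-[E_{22},T_i]=b_i\partial_{b_i}T_i-c_i\partial_{c_i}T_i,\qquad T_i=b_i\partial_{b_i}T_i .$$

Each of these blocks therefore equals $\kappa_i[E_{21},T_i]+\dot b_i\partial_{b_i}T_i+\dot c_i\partial_{c_i}T_i$, with smooth coefficients. Take $K'=K_1+\sum\kappa_iE_{2i,2i-1}$, and let the other entries of $\dot U$ absorb the rest. The last assertion follows from H2. □

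We call $v$ the *lift* of $\xi$. The next lemma shows that the corrections restore stability at negligible cost in the objective.

**LEMMA 3.2.** *There are constants $\bar\Delta,C>0$ such that the following hold for all $(Q,w)$ near $(\bar Q,\bar w)$ with $G_Q(w)=0$. Here $w=(x,z)$, and $W$ and $q$ are formed at $(Q,w)$ as in Step 1.*

(i) *There is a map $R$ from $\{d\in\ker W:|d|\le\bar\Delta\}$ into the zero set of $G_Q$, with $R(0)=w$ and $R(d)-w-d\perp\ker W$. Its image contains all zeros within distance $\bar\Delta$ of $w$. The derivatives of $R$ and $F=f\circ R$ of orders one to three are bounded by $C$. The second order Taylor polynomial of $F$ at $0$ is $f(x)+q(d)$.*

(ii) *If $d\in\ker W$ and $|d|\le\Delta\le\bar\Delta$, then Step 1(iii) succeeds, $A(x^+)$ is Hurwitz, and $|f(x^+)-F(d)|\le C\Delta^5$.*

(iii) *If in addition $q(d)\le-2\Delta^{5/2}$, then $f(x^+)\le f(x)-\Delta^{5/2}$.*

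*Proof.* Consider the equation $G_Q(w+d+W^T\eta)+\varepsilon I=0$ in the unknown $\eta$. Its derivative in $\eta$ at the base point is $\bar W\bar W^T$, which is invertible. Treat $Q,w,W,d,\varepsilon$ as independent parameters. The implicit function theorem gives a locally unique $C^3$ solution $\eta(d,\varepsilon)$, with uniform bounds. For $d\in\ker W$ it is $O(|d|^2+\varepsilon)$. Put $R(d)=w+d+W^T\eta(d,0)$.

We have $F=(f+\operatorname{tr}(YG_Q))\circ R$. By the choice of $Y$, the gradient of $f+\operatorname{tr}(YG_Q)$ at $w$ is the projection of the gradient of $f$ on $\ker W$. It is thus orthogonal to $W^T\eta(d,0)=O(|d|^2)$. This proves (i).

Step 1(iii) is Newton's method for $\eta(d,\Delta^5)$, started at $0$ with error $O(\Delta^2)$. For small $\Delta$ it is well defined, and its final error is $O(\Delta^{2^{J+1}})=O(\Delta^{6N})$. Hence $(x^+,z^+)=R(d)+O(\Delta^5)$, $|x^+-x|\le2\Delta$, and

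$$Q^TA(x^+)Q+\Delta^5I=\Phi(z^+)+O(\Delta^{6N}).$$

The matrix $\Phi(z^+)$ is stable because $z^+$ is near $\bar z$. If $A(x^+)$ were not Hurwitz, the left side would have an eigenvalue $s$ with $\operatorname{Re}s\ge\Delta^5$. The determinant is Lipschitz on bounded sets, so we would get

$$\Delta^{5N}\le|\det(sI-\Phi(z^+))|=O(\Delta^{6N}).$$

This is false for small $\Delta$, which proves (ii). Finally $f(x^+)\le f(x)+q(d)+O(\Delta^3)$, which gives (iii). □

We always take $\bar\Delta<1$ so small that the inactive eigenvalues of $B$ have real part below $-2\bar\Delta$.

Call $\bar w$ a *second order point* if the model $\bar q$ formed at $(\bar Q,\bar w)$ is nonnegative on $\ker\bar W$. This is the second order necessary condition for $(\mathrm P_{\bar Q})$. If it fails, there is $c_0>0$ such that, for all small $\Delta$,

$$\min\{\bar q(d):\bar Wd=0,\ |d|\le\Delta\}\le-c_0\Delta^2<-2\Delta^{5/2}.\tag{3.2}$$

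**PROPOSITION 3.3.** *Each iteration ends after finitely many reductions of $\Delta$. The iterates satisfy (1.1), and $f$ is evaluated only where $A$ is Hurwitz.*

*Proof.* Suppose that $A(x_k)$ is Hurwitz. For small $\Delta$ we have $r=0$, and the frame is fixed and active. The constraint $G_Q=0$ then only defines $U$ as a function of $x$. Since the algorithm did not stop in Step 0, $w$ is not a second order point. By (3.2) and Lemma 3.2, every sufficiently small $\Delta$ is accepted. The other claims follow from Step 2. □

It remains to relate second order points to (P). The next lemma is the main step.

**LEMMA 3.4.** *Let $\bar x$ be nonderogatory and have a multiplier. Then $\bar w$ is a critical point of $f$ on the manifold $G_I=0$. The Hessian there is positive semidefinite if and only if $\bar x$ is stationary. It is positive definite if and only if $\bar x$ is nondegenerate.*

*Proof.* Take any $Y\in\mathcal N(B)$, with its functions $h$ and $\psi$. Assign to each leading cell the active eigenvalue with nonnegative imaginary part that it carries at $\bar z$. By (2.1), $\psi(\Phi(z))$ is an analytic function of $(a,\omega)$ alone. We claim that

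$$\psi(\Phi(z))=-\sum_{j\le r}\theta\,a_j^2-\sum_{i\le\ell}\rho\,(\omega_i-\bar\omega_i)^2+O\big((|a|+|\omega-\bar\omega|)^3\big),\tag{3.3}$$

where, in each term, $\theta$ and $\rho$ belong to the eigenvalue of the cell concerned.

Indeed, $h(\lambda+s)=\theta_\lambda s+\frac12y_\lambda'(\lambda)s^2+O(s^3)$. If $\bar\omega_i>0$, cell $i$ contributes $2\operatorname{Re}h(\mu)$, where

$$\mu=-\tfrac12(a_{2i-1}^2+a_{2i}^2)+\mathrm i\,\omega_i+O(|a|^4).$$

If $\bar\omega_i=0$, it contributes $\theta_0\operatorname{tr}T_i+\frac12\rho_0\operatorname{tr}T_i^2$ up to third order terms, and $\operatorname{tr}T_i^2=-2\omega_i^2+O(|a|^4)$. A $1\times1$ cell contributes $h(-a_r^2)$. Summing gives (3.3).

By (3.3), every $Y\in\mathcal N(B)$ annihilates the range of $D\Phi(\bar z)$. That range therefore lies in $\mathcal T(B)$. So the linear map $u\mapsto(D\Phi(\bar z)u,\,D\omega(\bar z)u)$ sends $Z^0$ into

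$$\mathcal E=\{(V,\dot\omega)\in\mathcal T(B)\times\mathbb R^\ell:\ \text{for each }\lambda\in\Lambda_+,\ \text{the mean of }\dot\omega_i\text{ over the }m_\lambda\text{ cells of }\lambda\text{ is }\sigma_\lambda(V)\}.$$

We show that it is a bijection. We have $\dim Z^0=N^2-r+\ell$ and $\dim\mathcal E=(N^2-r+\nu)+\ell-\nu$, so it is enough to prove injectivity.

First, every $\bar b_i\ne0$. Otherwise the leading $2i\times2i$ submatrix of $B$ would have two zero rows, and $\dim\ker B\ge2$.

Now let $u=(\dot K,\dot U,0,\dot c)$ be mapped to zero. Let $k$ be the last index of a leading cell, and let $\chi_z$ be the characteristic polynomial of the leading $k\times k$ submatrix of $T(z)$. By the Cayley–Hamilton theorem,

$$\chi_z(\Phi(z))(I+K)e_j=0\qquad(j\le k),$$

where $e_j$ are the coordinate vectors. On $Z^0$, $\chi_z$ depends only on $\omega$. Differentiation along $u$ therefore gives $\chi_{\bar z}(B)\dot Ke_j=0$. Since $\bar x$ is nonderogatory, $\ker\chi_{\bar z}(B)$ has dimension at most $k$, so it is the span of $e_1,\dots,e_k$.

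Thus $\dot K$ is block upper triangular, that is, $\dot K=\sum\kappa_iE_{2i,2i-1}$. The diagonal of the equation $[\dot K,B]+DT(\bar z)u=0$ gives $\kappa_i\bar b_i=0$. Hence $\dot K=0$, and then $\dot U=0$. Finally $\bar b_i\dot c_i=\dot\omega_i=0$, so $u=0$.

It follows that $\ker\bar W$ has linear coordinates $(p,\dot a,\zeta)$, described as follows. The $x$-component $p$ ranges over $\mathcal D$, and $\dot a$ over $\mathbb R^r$. On the cells of $\lambda\in\Lambda_+$ we have $\dot\omega_i=\sigma_\lambda(DA(\bar x)p)+\zeta_i$, where the $\zeta_i$ sum to zero. On the $2\times2$ cells of the eigenvalue $0$, $\dot\omega_i=\zeta_i$ is free.

Now let $Y$ be the multiplier. On the manifold $G_I=0$,

$$f(x)=\mathcal L(x)-\psi(\Phi(z)),\tag{3.4}$$

and both terms have zero gradient at $\bar w$. So $\bar w$ is critical, and by (3.3) the Hessian is

$$\mathcal C(p)+2\sum_j\theta\,\dot a_j^2+2\sum_i\rho\,\zeta_i^2 .$$

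An admissible $\zeta\neq0$ supported on the cells of $\lambda$ exists exactly when $m_\lambda\ge2$, and $\rho_\lambda=0$ when $m_\lambda=1$. Both equivalences follow. □

An accumulation point may also be derogatory. Condition (S1), obtained next, is what will exclude this case for generic problems.

**PROPOSITION 3.5.** *If $\bar w$ is a second order point, then $\bar x$ is stationary.*

*Proof.* All derivatives are taken at $\bar w$. Let $Y$ be the Lagrange multiplier for $(\mathrm P_I)$. It annihilates the range of $D\Phi$, so by Lemma 3.1 it is a multiplier at $\bar x$. It annihilates all strictly block upper triangular matrices, so it is block upper triangular. Let $Y_i$ denote its diagonal blocks. Lemma 3.4 gives (S2), and we must prove (S1).

Put $\beta(u,u')=\operatorname{tr}(YD^2\Phi[u,u'])$. Differentiating (3.1) gives, for each lift $v$ and each $u\in Z^0$,

$$\beta(v,u)=\operatorname{tr}\big(Y\,D\xi(B)[D\Phi\,u]\big).\tag{3.5}$$

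(a) *If $u\in Z^0$, $D\Phi\,u=0$ and $\beta(u,u)=0$, then $\beta(u,\cdot)=0$ on $Z^0$.*

The vector $(0,u)$ lies in $\ker\bar W$, and the Hessian form of the Lagrangian vanishes at it. This form is semidefinite on $\ker\bar W$. Hence $\beta(u,u')=0$ whenever $(p,u')\in\ker\bar W$ for some $p$. By (3.5), $\beta(u,v)=0$ for every lift $v$. By H2 and Lemma 3.1, every vector of $Z^0$ is a sum of vectors of these two kinds.

(b) *Let $\mathcal I$ be a leading cell or the union of two consecutive ones. Let $X$ be supported on $\mathcal I\times\mathcal I$, and suppose that $X_{\mathcal{II}}$ commutes with $B_{\mathcal{II}}$. Then*

$$\operatorname{tr}\big([Y,X]\,DT\,u'\big)=0\quad\text{for all }u'\in Z^0\text{ with }\dot K=0.\tag{3.6}$$

The matrix $V=[X,B]$ is supported to the right of and above the block $\mathcal I\times\mathcal I$, and so is $[X,V]$. Let $e$ be the direction with $\dot U=V$ and all other components zero. Then $D\Phi\,e=V$. Also $\beta(e,u')=0$ whenever $u'$ has $\dot K=0$, since the entries concerned enter $T$ linearly.

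Let $v$ be the lift of $[X,\cdot\,]$ and put $u=v-e$. Then $D\Phi\,u=0$, and by (3.5)

$$\beta(u,u)=\beta(v,u)-\beta(v,e)+\beta(e,e)=-\operatorname{tr}(Y[X,V])=0 .$$

By (a), $0=\beta(u,u')=\beta(v,u')=\operatorname{tr}(Y[X,DT\,u'])$. This is (3.6).

(c) *Each leading block $Y_i$ has a single eigenvalue $\vartheta_i$, and $\vartheta_i\ge0$.*

For a $2\times2$ cell put $S_i=\partial_{b_i}T_i=E_{12}-\bar c_i^2E_{21}$, so that $T_i=\bar b_iS_i$ and $\operatorname{tr}(Y_iS_i)=0$. If $\bar b_i\ne0$, then $Y_i$ commutes with $S_i$ because $YB=BY$. If $\bar b_i=0$, then (3.6) holds for every $X$ supported on the cell, and again $Y_i$ commutes with $S_i$.

Hence $Y_i=\vartheta_iI+\vartheta_i'S_i$ with $\vartheta_i'\bar c_i^2=0$, so $\vartheta_i'S_i$ is nilpotent. For any index $j$ in a leading cell $i$, of either size, the direction of $a_j$ lies in $\ker\bar W$. The Hessian form takes the value $2Y_{jj}=2\vartheta_i$ there, so $\vartheta_i\ge0$.

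(d) *If consecutive leading blocks $T_i,T_{i+1}$ have a common eigenvalue, then $\vartheta_i=\vartheta_{i+1}$.*

Suppose not, and let $\mathcal I$ be the union of the two cells. There is a block unit upper triangular $S$ with $S^{-1}Y_{\mathcal{II}}S=Y_i\oplus Y_{i+1}$. By commutation, $S^{-1}B_{\mathcal{II}}S=T_i\oplus T_{i+1}$. Choose a real $X_0\ne0$ with $X_0T_i=T_{i+1}X_0$, and put

$$X_{\mathcal{II}}=S\begin{pmatrix}0&0\\X_0&0\end{pmatrix}S^{-1}.$$

This commutes with $B_{\mathcal{II}}$. Apply (3.6) to the free entries of block $(i,i+1)$. It shows that the lower left block of $[Y_{\mathcal{II}},X_{\mathcal{II}}]$ vanishes. That block is $Y_{i+1}X_0-X_0Y_i$, which is nonzero because $Y_i$ and $Y_{i+1}$ have disjoint spectra. This is a contradiction.

In an active frame, the cells carrying a given eigenvalue are consecutive. By (c) and (d), for each active $\lambda$ there is $\theta_\lambda\ge0$ such that the block triangular matrix $(Y-\theta_\lambda I)P_\lambda$ has nilpotent diagonal blocks. This is (S1). □

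If $\bar x$ is a local minimizer of (P), then $\bar w$ is a local minimizer of $(\mathrm P_{\bar Q})$. So stationarity is a necessary condition for optimality.

**THEOREM 3.6.** *Under H1 and H2, Algorithm S either stops at a stationary point or generates an infinite sequence all of whose accumulation points are stationary. If there is an accumulation point, then $\Delta_k\to0$ and $|x_{k+1}-x_k|\to0$.*

*Proof.* A stopping point is stationary with $Y=0$. Let $x_k\to\bar x$ along a subsequence. The decreasing sequence $f(x_k)$ converges, so $\sum\Delta_k^{5/2}<\infty$. Hence $\Delta_k\to0$, and $|x_{k+1}-x_k|\le2\Delta_k\to0$.

Let $A(\bar x)$ have $\bar r$ active eigenvalues. Any fixed small power of two is tried as $\Delta$ in all late iterations, and along the subsequence it gives $r=\bar r$. By Lemma 2.1 we may assume that the frames of order $\bar r$ computed by the algorithm converge to an active frame $(\bar Q,\bar z)$.

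Suppose that $\bar w=(\bar x,\bar z)$ is not a second order point. Fix a power of two $\Delta\le\bar\Delta$ satisfying (3.2). Since $\bar W$ is onto, $Y$, $H$ and the projector on $\ker W$ converge along the subsequence. So the value of (QP) for this $\Delta$ is eventually below $-2\Delta^{5/2}$. By Lemma 3.2 the trial point is accepted, which contradicts $\Delta_k\to0$. Proposition 3.5 completes the proof. □

## 4. Rate of convergence

The frames need not converge, since Schur vectors are not unique and are ill conditioned near a multiple eigenvalue. We therefore show that each of the nearby problems $(\mathrm P_Q)$ has a well conditioned minimizer lying exactly over the solution. We write $s_k\asymp t_k$ if each sequence is bounded by a constant multiple of the other.

**PROPOSITION 4.1.** *Let $x^*$ be a nondegenerate stationary point with $r^*$ active eigenvalues. Let $x_k\to x^*$ be any feasible sequence with convergent frames $(Q_k,z_k)$ of order $r^*$. Let $R_k,F_k$ be given by Lemma 3.2, and let $a_k$ be the $a$-component of $z_k$.*

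*Then, for large $k$, the functions $F_k$ are uniformly strongly convex on a ball of fixed radius about $0$. Their minimizers $d_k^*$ in this ball tend to $0$, and*

$$F_k(d_k^*)=f(x^*),\qquad f(x_k)-f(x^*)\asymp|d_k^*|^2,\qquad |x_k-x^*|+|a_k|=O(|d_k^*|).\tag{4.1}$$

*Moreover, there is $c_1>0$ such that $f(x)-f(x^*)\ge c_1|x-x^*|^2$ for all feasible $x$ near $x^*$.*

*Proof.* The limit $(\bar Q,\bar z)$ is an active frame for $A(x^*)$. By Lemma 3.4 the limiting Hessian is positive definite. The third derivatives of the $F_k$ are uniformly bounded, so the strong convexity follows.

Write $Q_k^T\bar Q=\exp X_k$ with $X_k\to0$. Follow the flow of the lift of $[X_k,\cdot\,]$ from $\bar z$ for unit time. By Lemma 3.1 this gives points $z_k^*\in Z^0$ with $z_k^*\to\bar z$ and

$$\Phi(z_k^*)=e^{X_k}\Phi(\bar z)e^{-X_k}=Q_k^TA(x^*)Q_k .$$

So $(x^*,z_k^*)$ is a zero of $G_{Q_k}$. By Lemma 3.2(i) it equals $R_k(d_k^*)$ for some $d_k^*\to0$.

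The spectrum is constant along the flow, so the continuous functions $\omega_i$ are constant too. Since $\psi\circ\Phi$ depends only on $(a,\omega)$, (3.3) shows that its gradient vanishes at $z_k^*$. By similarity invariance, (3.4) holds on the zero set of $G_{Q_k}$. Hence $\nabla F_k(d_k^*)=0$. Now (4.1) follows from strong convexity and the bounds of Lemma 3.2(i).

If the last assertion failed, there would be feasible $x_k\to x^*$, $x_k\ne x^*$, with $f(x_k)-f(x^*)\le|x_k-x^*|^2/k$. By Lemma 2.1 a subsequence has convergent frames of order $r^*$, and this contradicts (4.1). □

**THEOREM 4.2.** *Assume H1 and H2. Suppose that Algorithm S generates an infinite sequence with a nondegenerate accumulation point $x^*$. Then $x_k\to x^*$. With $\delta_k=f(x_k)-f(x^*)$, there is a constant $C$ such that, for all large $k$,*

$$0<\delta_{k+1}\le C\delta_k^2,\qquad |x_k-x^*|^2\le C\delta_k .\tag{4.2}$$

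*The number of evaluations of $f$, $A$ and their derivatives per iteration is bounded. Thus accuracy $\varepsilon$ is reached after $O(\log\log(1/\varepsilon))$ evaluations, with constants depending on the run.*

*Proof.* We have $f(x_k)\downarrow f(x^*)$, and by Proposition 4.1, $x^*$ is a strict local minimizer. So $x^*$ is an isolated accumulation point. Since $|x_{k+1}-x_k|\to0$, the whole sequence converges to it. The second inequality in (4.2) is the last assertion of Proposition 4.1.

To bound $\delta_{k+1}/\delta_k^2$ and the number of evaluations, it suffices to bound them along any subsequence on which the computed frames of order $r^*$ converge. Indeed, by Lemma 2.1 every subsequence contains such a subsequence.

Let $\hat d_k$ minimize the model $q_k$ over all of $\ker W_k$. It is the Newton step for $F_k$ at $0$. By Proposition 4.1 and the bound on third derivatives, $|\hat d_k-d_k^*|=O(|d_k^*|^2)=O(\delta_k)$. Therefore

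$$|\hat d_k|=O(\delta_k^{1/2}),\qquad F_k(\hat d_k)-f(x^*)=O(\delta_k^2),\qquad q_k(\hat d_k)=-\delta_k+O(\delta_k^{3/2}).\tag{4.3}$$

Let $\hat\Delta_k$ be the largest power of two with $2\hat\Delta_k^{5/2}\le-q_k(\hat d_k)$. Then $\hat\Delta_k\asymp\delta_k^{2/5}$, which eventually exceeds $|\hat d_k|$. The $r^*$ leading eigenvalues of $A(x_k)$ have negative real parts with sum $-|a_k|^2=O(\delta_k)$. Consequently, for large $k$ and $\hat\Delta_k\le\Delta\le\bar\Delta$, Step 1(i) selects $r=r^*$ and the solution of (QP) is $\hat d_k$.

For large $k$, the values $\Delta>\bar\Delta$ are rejected, because $\Delta_k\to0$. Their number is bounded. The values in $(\hat\Delta_k,\bar\Delta]$ are rejected in Step 1(ii), with no new evaluation. For $\Delta=\hat\Delta_k$, Lemma 3.2(ii) and (4.3) show that $A(x^+)$ is Hurwitz and

$$f(x^+)-f(x^*)=O(\delta_k^2+\hat\Delta_k^5)=O(\delta_k^2).$$

Since $\hat\Delta_k^{5/2}\le(\frac12+o(1))\delta_k$, this point is accepted. □

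## 5. Generic problems

We now show that the hypotheses of Theorem 4.2 almost always hold. We use two standard consequences of Sard's theorem [10]. Almost every translate of a $C^\infty$ map into a Euclidean space is transversal to a given submanifold. Also, if $f$ is $C^\infty$ on a submanifold of $\mathbb R^n$, then for almost every $g\in\mathbb R^n$ all critical points of $f+\langle g,\cdot\rangle$ on it have nonsingular Hessian.

**PROPOSITION 5.1.** *Let $f$ and $A$ be $C^\infty$.*

(i) *For almost every $E\in\mathbb M$, the map $A+E$ satisfies H2.*

(ii) *If $A$ satisfies H2, then for almost every $g\in\mathbb R^n$ all stationary points for the objective $f+\langle g,\cdot\rangle$ are nondegenerate.*

*Proof.* The *type* of a stable matrix is the list of the sizes of the Jordan blocks of $0$ and of each $\lambda\in\Lambda_+$, taken by increasing imaginary part. There are finitely many types. The matrices of one type form the image of a map

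$$(S,\tau,B_s)\mapsto S(B_0\oplus\tau_1B_1\oplus\dots\oplus\tau_\nu B_\nu\oplus B_s)S^{-1}.$$

Here $S$ is invertible, $0<\tau_1<\dots<\tau_\nu$, and $B_s$ is Hurwitz. The matrix $B_0$ is fixed and nilpotent, and $B_1,\dots,B_\nu$ are fixed real matrices with spectrum $\{\pm\mathrm i\}$.

At a point with image $B$, the range of the differential has annihilator $\mathcal N(B)$, so it equals $\mathcal T(B)$. The space $S^{-1}\mathcal N(B)S$ does not depend on $(S,\tau,B_s)$, so the rank is constant. By the rank theorem, the stable matrices are covered by countably many submanifolds $M$. Each consists of matrices of one type and has tangent space $\mathcal T(B)$ at each of its points $B$. Hypothesis H2 is transversality to all of them, which proves (i).

For (ii), fix $M$. The set $\Sigma=A^{-1}(M)$ is a manifold with tangent spaces $\{p:DA(x)p\in\mathcal T(A(x))\}$. The set

$$\Gamma=\{(x,Y):x\in\Sigma,\ Y\in\mathcal N(A(x))\}$$

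is a vector bundle of total dimension $n$. Along $M$ the active eigenvalues neither leave the axis nor split, so the $P_\lambda$ vary continuously.

We define a closed set $\Gamma_0\subset\Gamma$ that is null in every fiber. If the type has an eigenvalue $\lambda$ with several Jordan blocks, let $\Gamma_0$ be given by

$$m_\lambda\operatorname{tr}(Y^2P_\lambda)=(\operatorname{tr}(YP_\lambda))^2 .$$

Condition (S1) implies this equation. The equation fails when $Y$ is the real projector on one real Jordan block of $\lambda$ along all other blocks, and this $Y$ belongs to $\mathcal N(A(x))$. So $\Gamma_0$ meets each fiber in a proper algebraic subset. For the other types, let $\Gamma_0$ be the set where some $\theta_\lambda=0$, or where $\rho_\lambda=0$ for some $\lambda$ with $m_\lambda\ge2$. It meets each fiber in finitely many hyperplanes.

Thus $\Gamma_0$ is null in $\Gamma$. Its image under the smooth map $(x,Y)\mapsto-\nabla(f+\operatorname{tr}(YA))(x)$ is null in $\mathbb R^n$. Take $g$ outside this image and such that all critical points of $f+\langle g,\cdot\rangle$ on $\Sigma$ have nonsingular Hessian. Absorb $g$ into $f$.

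A stationary point $\bar x\in\Sigma$ is then nonderogatory, and its sign conditions hold strictly. For $x\in\Sigma$ near $\bar x$, each $\lambda\in\Lambda_+$ moves to a single eigenvalue $\lambda+\mathrm i s_\lambda(x)$, and the eigenvalue $0$ does not move. Hence

$$f(x)=\mathcal L(x)-\psi(A(x))=\mathcal L(x)+\sum_{\lambda\in\Lambda_+}m_\lambda\rho_\lambda s_\lambda(x)^2+O(|x-\bar x|^3).$$

Since $Ds_\lambda(\bar x)p=\sigma_\lambda(DA(\bar x)p)$, the point $\bar x$ is critical for $f$ on $\Sigma$, with Hessian $\mathcal C$. This form is nonsingular and, by (S2), positive semidefinite. So it is positive definite. A countable union over $M$ finishes the proof. □

**THEOREM 5.2.** *Let $f$ and $A$ be $C^\infty$. For almost every $E\in\mathbb M$, and then for almost every $g\in\mathbb R^n$, the problem*

$$\min f(x)+\langle g,x\rangle\quad\text{s.t.}\quad\alpha(A(x)+E)\le0$$

*has the following property. From every $x_0$ with $A(x_0)+E$ Hurwitz, Algorithm S does one of three things: it stops at a strict local minimizer, it converges to a strict local minimizer at the rate (4.2), or $|x_k|\to\infty$.*

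*Proof.* Combine Proposition 5.1, Theorem 3.6, Proposition 4.1 and Theorem 4.2. □

The last alternative cannot occur if the objective has bounded level sets. An example is the search for the static output feedback gain nearest to a nominal gain among those with a stable closed loop. The theorem applies for all input and output matrices, almost every state matrix, and then almost every nominal gain.

For the problem studied in [2]–[4], the objective need not be perturbed.

**COROLLARY 5.3.** *For almost every $(A_0,\dots,A_n)\in\mathbb M^{n+1}$ the following holds, with $A(x)=A_0+\sum_jx^{(j)}A_j$. Apply Algorithm S to*

$$\min\gamma\quad\text{s.t.}\quad\alpha(A(x)-\gamma I)\le0,$$

*starting from any $x_0$ and any $\gamma_0>\alpha(A(x_0))$. Then either $|x_k|\to\infty$, or $x_k$ converges to a strict local minimizer $x^*$ of $\alpha\circ A$. In the latter case the upper bounds $\gamma_k>\alpha(A(x_k))$ decrease Q-quadratically to $\alpha(A(x^*))$.*

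*Proof.* Call a tuple good if the displayed problem satisfies H2 and all its stationary points are nondegenerate. These conditions are first order statements over the reals, so the good tuples form a semialgebraic, hence measurable, set. The conditions are invariant under linear changes of variables and under positive scaling of the objective.

Fix $A_1,\dots,A_n$. By Proposition 5.1 and scaling, for almost every $A_0$ and then almost every $g$, they hold for the objective $\gamma+\langle g,x\rangle$. The substitution $\gamma'=\gamma+\langle g,x\rangle$ shows that $(A_0,A_1+g^{(1)}I,\dots,A_n+g^{(n)}I)$ is good. By Fubini's theorem and translation invariance, almost every tuple is good.

The algorithm never stops, since the gradient of the objective is nonzero. If a subsequence of $x_k$ is bounded, so is the corresponding subsequence of $\gamma_k$. Theorems 3.6 and 4.2 and Proposition 4.1 then apply. □

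## 6. Implementation and a lower bound

A pass through Steps 1 and 2 needs a reordered Schur form, a least squares problem, $J$ linear systems and a stability test. It also needs a solution of (QP), which is a standard trust region problem [15] of dimension $n+\ell$. The linear systems have $N^2$ unknowns.

Our analysis treats these operations as exact, and we report no numerical experiments. Rounding errors will limit the stability margin that can be verified near a large Jordan block. We claim no rate at degenerate points, and at derogatory accumulation points we obtain only a multiplier satisfying (S1).

Like the method of [19], Algorithm S may evaluate the constraint data at infeasible points during its corrections. It is natural to ask whether this can be avoided. For stability constraints, in general it cannot.

Return to the example of §1. The companion family is transversal to similarity orbits [1], so H2 holds. At $x=0$ we have $\mathcal D=\{0\}$, and the multiplier is $Y=I+A(0)$, because

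$$\operatorname{tr}A+\tfrac12\operatorname{tr}A^2=-f+\tfrac12(x^{(1)})^2 .$$

Thus $\theta_0=\rho_0=1$, and the solution is nondegenerate.

Fix a Hurwitz starting point $x_0$. Let $\mathcal F$ be the set of $C^\infty$ functions $\varphi$ on $\mathbb R^N$ that vanish near $x_0$ and whose derivatives of orders zero to three are bounded in norm by $\frac12$. Let $A_\varphi(x)$ be the companion matrix with constant coefficient $x^{(N)}+\varphi(x)$ in place of $x^{(N)}$. Each resulting problem is the example in other coordinates, with the same objective. So it satisfies H2 and has a nondegenerate solution of value $0$.

**PROPOSITION 6.1.** *Let $N\ge7$. Consider a deterministic method that chooses each evaluation point $x_{k+1}$ from the values and derivatives of $A_\varphi$ at $x_0,\dots,x_k$. Suppose that, for every $\varphi\in\mathcal F$, all its evaluation points are feasible. Then for $\varphi=0$ there is $c_2>0$ such that*

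$$\min_{j\le k}f(x_j)\ge c_2\,k^{-6/(N-6)}\qquad\text{for all }k\ge1 .$$

*Proof.* Run the method with $\varphi=0$ and let $\varepsilon_k=\min_{j\le k}f(x_j)$. Suppose that $\varepsilon_{k+1}<\min(\varepsilon_k,1)$. Let $t>0$ be the smaller of $1$ and the distance from $x_{k+1}$ to the earlier points.

Rescaling a fixed bump function gives $\varphi\in\mathcal F$ that vanishes near the earlier points and has $\varphi(x_{k+1})=-\kappa t^3$. Here $\kappa>0$ depends only on $N$. For this $\varphi$ the method chooses the same point $x_{k+1}$, which must be feasible. A stable monic polynomial has a nonnegative constant coefficient. With (1.2) and the inequality of the arithmetic and geometric means, we get

$$\kappa t^3\le x_{k+1}^{(N)}\le\varepsilon_{k+1}^{N/2}.$$

In particular $\varepsilon_{k+1}>0$. If $\varepsilon_{k+1}^{N/2}<\kappa$, then $t<1$, and

$$\varepsilon_k-\varepsilon_{k+1}\le\sqrt2\,t\le C\varepsilon_{k+1}^{N/6}.$$

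With $s=N/6-1>0$, the mean value theorem gives $\varepsilon_{k+1}^{-s}-\varepsilon_k^{-s}\le sC$. This holds for every $k$ for which $\varepsilon_{k+1}$ is below a fixed positive threshold. Hence $\varepsilon_k^{-s}=O(k)$. □
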